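\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Vol}{Vol}
\newcommand{\F}{\mathcal F}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{The Robertson-type Uncertainty Principle for Quantum Fisher
Information without Operator Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider self-adjoint matrices $A_1,\dots,A_N$, a strictly positive density
matrix $\rho$, and the quantum Fisher information
$\langle\cdot,\cdot\rangle_{\rho,f}$ defined by a normalized symmetric operator
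monotone function $f$. Gibilisco, Imparato and Isola, and also Andai, proved that
$$
\det\{\Cov_\rho(A_h,A_j)\}\ \geq\
\det\Big\{\frac{f(0)}{2}\langle i[\rho,A_h],i[\rho,A_j]\rangle_{\rho,f}\Big\}.
$$
We give a self-contained proof of a few lines. Earlier proofs rely on the theory
of operator monotone functions, at least through their concavity. Here the only
facts used about the positive function $f$ are its symmetry and the bound
$f(0)\leq f(t)$. The same computation gives the case of equality and the
dependence of the right side on $f$.
\smallskip

\noindent 2020 {\sl Mathematics Subject Classification.} Primary 62B10, 94A17;
Secondary 15A45, 81S07.

\noindent {\sl Key words and phrases.} Generalized variance, uncertainty
principle, quantum Fisher information, metric adjusted skew information.
\end{abstract}

\section{Introduction}

A positive semidefinite symmetric bilinear form $b$ on a real vector space
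assigns to vectors $v_1,\dots,v_N$ the volume
$\Vol^b(v_1,\dots,v_N):=\sqrt{\det\{b(v_h,v_j)\}}$. When $b$ is the covariance
of random variables, the square of this volume is their generalized variance.

In the quantum setting random variables are replaced by self-adjoint matrices
and the probability by a density matrix $\rho$. Non-commutativity can then keep
the volume away from zero. Robertson \cite{Rob} showed that
\begin{equation}\label{rob}
\det\{\Cov_\rho(A_h,A_j)\}\geq\det\Big\{-\frac i2\Tr(\rho[A_h,A_j])\Big\},
\end{equation}
a bound which vanishes when $N$ is odd. A bound that is informative for either
parity comes from the quantum Fisher informations
$\langle\cdot,\cdot\rangle_{\rho,f}$, which are indexed by the normalized
symmetric operator monotone functions \cite{Petz}. For $\rho>0$ it reads
\begin{equation}\label{dyn}
\Vol_\rho^{\Cov}(A_1,\dots,A_N)\geq
\Big(\frac{f(0)}2\Big)^{\frac N2}\Vol_\rho^f(i[\rho,A_1],\dots,i[\rho,A_N]).
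\end{equation}
Particular cases of \eqref{dyn} are due, among others, to Luo \cite{Luo}, Luo
and Zhang \cite{LZ}, Kosaki \cite{Kos}, Yanagi, Furuichi and Kuriyama
\cite{YFK}, Hansen \cite{Han}, and Gibilisco, Imparato and Isola
\cite{GII1,GII2}. The general case is the main theorem of \cite{GII}, where both
determinants are expanded combinatorially. It was also obtained by Andai
\cite{And}.

Andai \cite{And}, Gibilisco, Hiai and Petz \cite{GHP}, and Audenaert, Cai and
Hansen \cite{ACH} observed that \eqref{dyn} follows from its case $N=1$, because
the determinant is monotone on positive matrices. We take this reduction from
them. It leaves an inequality for one observable, for which there are three
arguments in these papers.

\begin{itemize}
\item[i)] One quotes from \cite{GII1} that a certain transform $\tilde f$ of $f$
is again a positive operator monotone function. This is done in \cite{And,GHP};
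see also \cite{LA}.
\item[ii)] One quotes from \cite{Han} that the right side for $N=1$, squared, is
convex in $\rho$. This is done in \cite{ACH}.
\item[iii)] One quotes the theorem that operator monotone functions are concave,
and estimates the slope and the intercept of the tangent lines of $f$
\cite[Lemma 4]{GHP}.
\end{itemize}

\noindent
The proof in \cite{GHP} is the simplest we know of and the closest to ours. For
the case of equality it needs a further, strict, scalar inequality (obtained
from monotonicity on $(0,1]$ and concavity on $[1,\infty)$) and a strict version
of the monotonicity of the determinant.

The aim of this note is to show that all these ingredients can be dropped. If
the eigenvalues of $\rho$ are ordered and each pair is counted once, the case
$N=1$ can be read off from a single formula, equation \eqref{key} below. That
formula is the sum defining the variance, with some terms omitted and the others
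multiplied by
$$
(1-t)^2\cdot\frac{f(0)}{f(t)},\qquad 0<t\leq1 .
$$
Neither factor exceeds $1$. Moreover the first factor stays away from $1$ for a
fixed $\rho>0$, so the case of equality needs no further estimate. As a
by-product, \eqref{dyn} holds for every positive nondecreasing symmetric $f$,
concave or not.

Section \ref{prel} contains the definitions. The results are stated in Section
\ref{res} and proved in Section \ref{proofs}, using nothing beyond the spectral
theorem. Section \ref{std}, which is not needed for the proof, gives a lower
bound for the generalized variance that implies both \eqref{rob} and \eqref{dyn}.

\section{Monotone functions and quantum Fisher information}\label{prel}

We write $M_{n,sa}$ for the real vector space of complex self-adjoint
$n\times n$ matrices, and $\mathcal D_n^1$ for the set of $\rho\in M_{n,sa}$
with $\rho>0$ and $\Tr\rho=1$. Given $\rho\in\mathcal D^1_n$, we work in an
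orthonormal basis in which
$$
\rho={\rm diag}(\lambda_1,\dots,\lambda_n),\qquad
\lambda_1\geq\dots\geq\lambda_n>0 ,
$$
and we put $\kappa:=1-\lambda_n/\lambda_1$. Note that $0\leq\kappa<1$.

\begin{definition}
Let $\F$ be the set of nondecreasing functions $f:(0,\infty)\to(0,\infty)$ that
are symmetric, in the sense that $f(t)=tf(t^{-1})$. For $f\in\F$ put
$$
f(0):=\lim_{t\downarrow0}f(t),\qquad m_f(x,y):=xf(y/x)\quad(x,y>0).
$$
\end{definition}

Thus $0\leq f(0)\leq f(t)$ for all $t>0$, and the symmetry of $f$ says that
$m_f(x,y)=m_f(y,x)$.

\begin{example}
The class $\F_{op}$ of \cite{GII} consists of the positive symmetric operator
monotone functions with $f(1)=1$. Testing operator monotonicity on $1\times1$
matrices shows that $\F_{op}\subset\F$. The function $\max\{1,t\}$ belongs to
$\F$ and is not concave.
\end{example}

Let $L_\rho X:=\rho X$ and $R_\rho X:=X\rho$. These operators multiply the entry
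$X_{kl}$ by $\lambda_k$ and by $\lambda_l$ respectively, so $m_f(L_\rho,R_\rho)$
multiplies it by $m_f(\lambda_k,\lambda_l)$.

\begin{definition}
For $f\in\F$ and $X,Y\in M_{n,sa}$ put
\begin{equation}\label{qfi}
\langle X,Y\rangle_{\rho,f}:=\Tr\big(X\,m_f(L_\rho,R_\rho)^{-1}(Y)\big)
=\sum_{k,l}\frac{\overline{X_{kl}}\,Y_{kl}}{m_f(\lambda_k,\lambda_l)} .
\end{equation}
\end{definition}

The terms $(k,l)$ and $(l,k)$ are complex conjugates, so \eqref{qfi} is a real
inner product. Its volume is denoted by $\Vol^f_\rho$. For $f\in\F_{op}$ it is
the quantum Fisher information associated with $f$.

\begin{definition}
For $A,B\in M_{n,sa}$ put $A_0:=A-\Tr(\rho A)I$ and
\begin{align*}
\Cov_\rho(A,B)&:={\rm Re}\Tr(\rho A_0B_0), &
\Var_\rho(A)&:=\Cov_\rho(A,A),\\
\Corr^f_\rho(A,B)&:=\frac{f(0)}2\langle i[\rho,A],i[\rho,B]\rangle_{\rho,f}, &
I^f_\rho(A)&:=\Corr^f_\rho(A,A).
\end{align*}
\end{definition}

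Both $\Cov_\rho$ and $\Corr^f_\rho$ are positive semidefinite symmetric bilinear
forms on $M_{n,sa}$. For $f\in\F_{op}$ with $f(0)>0$, the quantity $I_\rho^f$ is
Hansen's metric adjusted skew information \cite{Han}.

\section{The volume theorems}\label{res}

Fix $N\geq1$, $\rho\in\mathcal D_n^1$ and $A_1,\dots,A_N\in M_{n,sa}$. For
$f\in\F$ denote the right side of \eqref{dyn} by
$$
V(f):=\Big(\frac{f(0)}2\Big)^{\frac N2}\Vol_\rho^f(i[\rho,A_1],\dots,i[\rho,A_N])
=\sqrt{\det\{\Corr^f_\rho(A_h,A_j)\}} .
$$
The next three statements contain the three volume theorems of \cite{GII}, which
concern $f,g\in\F_{op}$ with $f(0),g(0)>0$.

\begin{theorem}\label{main}
For every $f\in\F$,
$$
V(f)\leq\kappa^N\Vol_\rho^{\Cov}(A_1,\dots,A_N).
$$
In particular \eqref{dyn} holds.
\end{theorem}

\begin{theorem}\label{equality}
For every $f\in\F$, the two sides of \eqref{dyn} coincide exactly when
$(A_1)_0,\dots,(A_N)_0$ are linearly dependent.
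\end{theorem}

\begin{theorem}\label{monot}
For $f\in\F$ let
$\tilde f(t):=\frac12\big[(t+1)-(t-1)^2f(0)/f(t)\big]$. If $f,g\in\F$ and
$\tilde f\leq\tilde g$, then $V(f)\geq V(g)$.
\end{theorem}

\begin{remark}
The factor $\kappa^N$ serves to make Theorem \ref{equality} immediate, and we do
not claim that it is optimal. For one observable and $f\in\F_{op}$ with
$f(0)>0$, the optimal constant was found by Kimura \cite{Kim}, who also writes
$I^f_\rho$ as a sum over pairs $k<l$. His constant too depends on $\rho$ only
through $\lambda_1$ and $\lambda_n$.
\end{remark}

\section{Proofs of the volume theorems}\label{proofs}

We begin with the standard fact that shrinking lengths shrinks volumes (compare
\cite[Lemma 2]{GHP}).

\begin{lemma}\label{det}
Let $b,b'$ be positive semidefinite symmetric bilinear forms on a real vector
space, and let $c\geq0$. If $b'(v,v)\leq c\,b(v,v)$ for all $v$, then
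$\det\{b'(v_h,v_j)\}\leq c^N\det\{b(v_h,v_j)\}$ for all $v_1,\dots,v_N$.
\end{lemma}

\begin{proof}
Taking $v=\sum_jx_jv_j$ shows that the two Gram matrices satisfy
$0\leq G'\leq cG$. If $G$ is singular, so is $G'$. Otherwise $\det G'/\det G$ is
the product of the eigenvalues of $G^{-1/2}G'G^{-1/2}$, and these lie in $[0,c]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $A\in M_{n,sa}$ and let $a_{kl}$ be the entries of $A_0$. Then
\begin{equation}\label{var}
\Var_\rho(A)=\sum_{k,l}\lambda_k|a_{kl}|^2 .
\end{equation}
The entries of $i[\rho,A]=i[\rho,A_0]$ are $i(\lambda_k-\lambda_l)a_{kl}$. When
they are inserted in \eqref{qfi}, the diagonal terms vanish and the terms
$(k,l)$ and $(l,k)$ are equal. Hence, with $t_{kl}:=\lambda_l/\lambda_k$,
\begin{equation}\label{key}
I^f_\rho(A)
=f(0)\sum_{k<l}\frac{(\lambda_k-\lambda_l)^2}{\lambda_kf(t_{kl})}|a_{kl}|^2
=\sum_{k<l}(1-t_{kl})^2\,\frac{f(0)}{f(t_{kl})}\,\lambda_k|a_{kl}|^2 .
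\end{equation}
For $k<l$ we have $0\leq1-t_{kl}\leq\kappa$ and $f(0)\leq f(t_{kl})$. Therefore
$I^f_\rho(A)\leq\kappa^2\Var_\rho(A)$. Apply Lemma \ref{det} with $c=\kappa^2$
and take square roots.
\end{proof}

\begin{proof}[Proof of Theorem \ref{equality}]
Since $\kappa<1$, Theorem \ref{main} shows that equality holds in \eqref{dyn}
exactly when $\det\{\Cov_\rho(A_h,A_j)\}=0$. This means that
$\Var_\rho(\sum_jx_jA_j)=0$ for some nonzero $x\in\mathbb R^N$. By \eqref{var},
the last condition is equivalent to $\sum_jx_j(A_j)_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{monot}]
The hypothesis says that $(1-t)^2g(0)/g(t)\leq(1-t)^2f(0)/f(t)$ for all $t>0$.
So $I^g_\rho\leq I^f_\rho$ by \eqref{key}, and Lemma \ref{det} applies with $c=1$.
\end{proof}

\begin{remark}
Suppose that $f(0)>0$. For a singular density matrix $\rho$ one can define
$I^f_\rho$ by the last sum in \eqref{key}, omitting the terms with
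$\lambda_k=0$, and $\Corr^f_\rho$ by polarization. For continuous $f$ this is
the limit along $(1-\varepsilon)\rho+\varepsilon I/n$ as
$\varepsilon\downarrow0$. The proof of Theorem \ref{main} applies unchanged,
with $\kappa=1$. If $\rho$ is pure, then $a_{11}=0$, and both \eqref{var} and
\eqref{key} reduce to $\sum_{l>1}|a_{1l}|^2$. Thus \eqref{dyn} is always an
equality on pure states, as noted in \cite{GII}, and Theorem \ref{equality} does
need $\rho>0$.
\end{remark}

\section{Comparison with Robertson's inequality}\label{std}

For even $N$, neither of the bounds \eqref{rob} and \eqref{dyn} dominates the
other in general \cite[Section 6]{GII}. Keeping just one factor $1-t_{kl}$ in
\eqref{key} produces a bound that dominates both. (A different refinement of
\eqref{rob}, based on skew information, is given in \cite{YO}.)

For $\rho\in\mathcal D^1_n$ and $A,B\in M_{n,sa}$, let $a_{kl}$ and $b_{kl}$ be
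the entries of $A_0$ and $B_0$, and put
$$
Q_\rho(A,B):=\frac12\Tr\big(A\,|L_\rho-R_\rho|(B)\big)
=\sum_{k<l}(\lambda_k-\lambda_l)\,{\rm Re}\big(a_{kl}\overline{b_{kl}}\big).
$$

\begin{proposition}
Let $\rho\in\mathcal D^1_n$, $f\in\F$ and $A_1,\dots,A_N\in M_{n,sa}$. Set
$Q:=\{Q_\rho(A_h,A_j)\}$ and $\Omega:=\{-\frac i2\Tr(\rho[A_h,A_j])\}$. Then
$$
\det\{\Cov_\rho(A_h,A_j)\}\ \geq\ \det Q\ \geq\ \max\{V(f)^2,\ \det\Omega\}.
$$
\end{proposition}

\begin{proof}
We have $Q_\rho(A,A)=\sum_{k<l}(1-t_{kl})\lambda_k|a_{kl}|^2$, which lies
between \eqref{key} and \eqref{var}. By Lemma \ref{det}, it only remains to
prove that $\det Q\geq\det\Omega$. Now
$$
-\frac i2\Tr(\rho[A,B])
=\sum_{k,l}\lambda_k\,{\rm Im}\big(a_{kl}\overline{b_{kl}}\big)
=\sum_{k<l}(\lambda_k-\lambda_l)\,{\rm Im}\big(a_{kl}\overline{b_{kl}}\big).
$$
Hence $Q+i\Omega$ is a complex Gram matrix, formed with the nonnegative weights
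$\lambda_k-\lambda_l$. Both it and its complex conjugate $Q-i\Omega$ are
therefore positive semidefinite.

We finish with the usual argument for \eqref{rob}. If $Qx=0$ for a real
$x\neq0$, then $x^T(Q+i\Omega)x=0$ because $\Omega$ is antisymmetric. Hence
$(Q+i\Omega)x=0$, so $\Omega x=0$ and both determinants vanish. If $Q$ is
invertible, the self-adjoint matrix $iQ^{-1/2}\Omega Q^{-1/2}$ has its
eigenvalues in $[-1,1]$, so $|\det\Omega|\leq\det Q$.
\end{proof}

\end{document}
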